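\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\len}{\mathtt{len}}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\HWM}{HW(\mathcal{M})}
\newcommand{\fst}{\mathit{fst}}
\newcommand{\snd}{\mathit{snd}}
\newcommand{\shift}{\mathit{shift}}
\newcommand{\PSPACE}{\mathsf{PSpace}}
\newcommand{\EXPTIME}{\mathsf{ExpTime}}
\newcommand{\AEXP}{\mathsf{AExp}_{\mathsf{pol}}}
\newcommand{\DTIME}{\mathsf{DTime}}
\newcommand{\TOWER}{\mathsf{Tower}}
\newcommand{\ACK}{\mathsf{Ackermann}}

\begin{document}

\title{The Exact Complexity of Recursive and Iterative Terms in Semantic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study $\Delta_0$-formulas with recursive or iterative list terms and ground quantifier bounds, interpreted over list superstructures of polynomial-time structures. Goncharov, Ospichev, Ponomaryov, and Sviridenko showed that model checking with recursive terms is non-elementary. We prove that it is $\ACK$-complete, $\mathbf{F}_{d+2}$-complete at loop depth $d\geqslant 1$, and $\TOWER$-complete for flat and for explicit formulas. When the predicates of the structure apply to urelements only, we also determine the complexity at each fixed rank $r\geqslant 1$. For example, the flat case is $(2r-1)\EXPTIME$-complete, and the explicit case is complete for alternating $(r-1)$-fold exponential time with polynomially many alternations. The same methods settle the open question of these authors on flat iterative terms, both with and without predicates on lists.
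\end{abstract}

\section{Introduction}

Semantic Programming \cite{EGS,Sigma} is an approach to declarative programming in which a program is a logical formula and its data are hereditarily finite lists over a structure $\mathcal{M}$. One way to run a program is to check whether the formula holds in the list superstructure $\HWM$. The cost of a programming construct can therefore be measured by its effect on the complexity of model checking.

The basic language is that of $\Delta_0$-formulas, whose quantifiers range over the elements or the initial segments of a list. Ospichev and Ponomarev \cite{OP} showed that model checking for this language is $\PSPACE$-complete when the ranges are given by ground terms. Goncharov and Sviridenko \cite{Recursive,Doklady} added terms that express loops, and their complexity was studied by Goncharov, Ospichev, Ponomaryov, and Sviridenko \cite{GOPS}. The main result of \cite{GOPS} (Theorem~2) is that model checking with recursive terms is $k\EXPTIME$-hard for all $k$. No upper bound is given. For flat iterative terms, the problem is placed there between $\PSPACE$ and $\EXPTIME$ (or $2\EXPTIME$, for binary counters), and closing this gap is left open. Later work has dealt with polynomial-time languages \cite{GN} and with termination in document models \cite{MP}. We know of no improvement of the model checking bounds.

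In this paper, we replace the non-elementary lower bound with completeness results. As in \cite{GOPS}, quantifier ranges are ground and the only functions are constants and list functions. Model checking with recursive terms is $\ACK$-complete, so it is not primitive recursive, and it is $\mathbf{F}_{d+2}$-complete at loop depth $d\geqslant 1$. It is $\TOWER$-complete for flat formulas, where loops are nested only through their ranges, and for explicit formulas, where all loop ranges are ground (Theorem~\ref{Thm:Rec}).

We then fix the rank $r\geqslant 1$, the nesting measure of \cite{GOPS}, and obtain completeness under polynomial-time reductions (Theorem~\ref{Thm:Rank}). If the predicates of the structure apply to urelements only, the problem is $(r-1)\AEXP$-complete for explicit formulas and $(2r-1)\EXPTIME$-complete for flat ones. Here $k\AEXP$ is alternating $k$-fold exponential time with polynomially many alternations. For arbitrary formulas of rank $r\geqslant 2$, it is complete for an explicitly given non-elementary time class. Under the same assumption, model checking with flat iterative terms is $\PSPACE$-complete for unary counters and $1\AEXP$-complete for binary ones (Theorem~\ref{Thm:Iter}). In contrast, a suitable predicate on lists makes the upper bounds of \cite{GOPS} tight (Theorem~\ref{Thm:Expanded}). Consequences for satisfiability are given in Theorem~\ref{Thm:Sat}.

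The proofs build on several known ideas. The link between loop depth and the Grzegorczyk hierarchy goes back to Meyer and Ritchie \cite{MR}, and Theorem~\ref{Thm:Rec} adapts it to list terms and to the classes of Schmitz \cite{Schmitz}. Growth estimates alone do not give the elementary bounds, because the lists involved are exponentially longer than the available time. We therefore evaluate nested lists in compressed form, using Plandowski's equality test \cite{Plandowski} and the usual way of cutting a straight-line program (see \cite{Lohrey}). The alternating lower bounds code computations by large numbers, in the tradition of Fischer and Rabin \cite{FR} and Berman \cite{Berman}. Koch \cite{Koch} obtained a related alternating exponential bound for query languages on nested collections.

\section{Preliminaries}

Turing machines (TMs) have several tapes unless stated otherwise. We write $H^i$ for the $i$-th iterate of a function $H$, and put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. Note that $c\exp_k(x)\leqslant\exp_k(cx)$ for integers $c,x\geqslant 1$. The class $k\EXPTIME$ is deterministic time $\exp_k(\poly(n))$. The class $k\AEXP$ is given by alternating TMs with this time bound and $\poly(n)$ alternations. By \cite{CKS}, $0\AEXP=\PSPACE$.

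We use two families of fast-growing functions:
\[
\begin{array}{lll}
F_0(x)=x+1,\qquad & F_{j+1}(x)=F_j^{x+1}(x),\qquad & F_\omega(x)=F_{x+1}(x),\\[2pt]
A_1(x)=2x, & A_{j+1}(x)=A_j^{x}(1), & A_\omega(x)=A_{x+1}(x).
\end{array}
\]
For $3\leqslant\alpha\leqslant\omega$, let $\mathcal{F}_{<\alpha}$ consist of the functions computable in time $O(F_j^c(n))$ for some $j<\alpha$ and some constant $c$. Then
\begin{equation}\label{Eq:F}
\mathbf{F}_\alpha=\bigcup_{p\in\mathcal{F}_{<\alpha}}\DTIME(F_\alpha(p(n)))=\bigcup_{p\in\mathcal{F}_{<\alpha}}\DTIME(A_\alpha(p(n))),
\end{equation}
where the first equality is the definition and the second is \cite[Theorem~4.1]{Schmitz}. One writes $\TOWER=\mathbf{F}_3$ and $\ACK=\mathbf{F}_\omega$. Completeness for $\mathbf{F}_\alpha$ refers, as usual, to many-one reductions in $\mathcal{F}_{<\alpha}$. For all other classes it refers to polynomial-time many-one reductions.

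For formulas of a fixed rank we need a finer scale. Define
\[
E_0(x)=2x,\quad E_{j+1}(x)=E_j^{E_j(x)}(x),\quad
\mathbf{R}_r=\bigcup_{p\text{ polynomial}}\DTIME(E_r(E_r(p(n)))).
\]
Thus $E_1(x)=4^xx$, and $E_2(x)$ is a tower of exponential height. Each $E_j$ is strictly increasing, and $E_{j+1}(x)\geqslant E_j(x)\geqslant 2x$. For integers $c,x\geqslant 1$ we have
\begin{align}
E_j(cx)&\geqslant cE_j(x) &&(j\geqslant 0),\label{Eq:E1}\\
E_j(2cx)&\geqslant (E_j(x))^c &&(j\geqslant 1),\label{Eq:E2}\\
E_j(x+1)&\geqslant (x+1)\,2^{E_j(x)} &&(j\geqslant 2).\label{Eq:E3}
\end{align}
Inequality (\ref{Eq:E1}) passes from a function to its iterates, so it follows by induction. Inequality (\ref{Eq:E2}) holds for $j=1$ because $4^x\leqslant E_1(x)\leqslant 8^x$. For the induction step, put $k=E_j(x)$ and note that $E_{j+1}(2cx)\geqslant E_j(2cE_j^{k-1}(x))\geqslant (E_j^k(x))^c$. Finally, (\ref{Eq:E3}) follows from $E_j(x+1)\geqslant E_{j-1}(E_j(x))\geqslant E_1(E_j(x))$.

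\medskip

Let $\mathcal{M}$ be a structure with finitely many predicates, whose domain and predicates are decidable in polynomial time. Its elements are called \emph{urelements}, and their codes serve as constants. The \emph{values} of $\HWM$ are the urelements and the finite lists of values. We call $\HWM$ \emph{plain} if, apart from $=$, $\in$, and $\sqsubseteq$ (initial segment), it has only the predicates of $\mathcal{M}$, which are false when an argument is a list. An \emph{expanded} superstructure may have finitely many further predicates on arbitrary values, decidable in polynomial time when the arguments are written out in full. The superstructure is always fixed, and \emph{model checking} asks whether a given sentence holds in it.

The \emph{$\Delta_0$-terms} are built from variables, constants, and the empty list $nil$ by four \emph{list functions}. The function $cons(x,y)$ appends the element $y$ to $x$, and $conc(x,y)$ concatenates two lists. The function $head$ returns the last element and $tail$ removes it, with $head(nil)=tail(nil)=nil$. A urelement standing where a list is expected is read as $nil$; our lower bounds use no urelements. The \emph{$\Delta_0$-formulas} are built from atoms by $\neg,\wedge,\vee$ and the quantifiers $\exists x\in t$, $\forall x\in t$, $\exists x\sqsubseteq t$, $\forall x\sqsubseteq t$. The \emph{range} $t$ must be \emph{ground}, i.e., have no free variables.\footnote{We count $nil$ as an initial segment. The other convention gives the same results, since one can let $x$ range over the non-empty initial segments of $cons(t,nil)$ and use $tail(x)$.}

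We write $\tuple{s_1,\ldots,s_k}$ for $cons(\ldots cons(nil,s_1)\ldots,s_k)$. The $j$-th component of a $k$-tuple $x$ is $head(tail^{k-j}(x))$, and the components of a pair are denoted by $\fst(x)$ and $\snd(x)$. The \emph{numeral} $\num{m}$ is the list of $m$ copies of $nil$. The number of elements of a list $a$ is $\len(a)$. The \emph{norm} of a urelement is $1$, and the norm of a list is $1$ plus the sum of the norms of its elements. The \emph{size} $|s|$ of a term or formula is its length as a string.

\section{Looping Terms}

We recall two extensions of the language, in the form used in \cite{GOPS}. In $\Delta_0$+Rec, terms $f(\overline v)$, $h(\overline v,y,z)$, and $t(\overline v)$ give the \emph{recursive term} $Rec[f,h,t]$. If the \emph{range} $t$ has the value $\tuple{b_1,\ldots,b_\ell}$, then the value of this term is $g_\ell$, where
\[
g_0=f(\overline v),\qquad g_{j}=h(\overline v,g_{j-1},b_j).
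\]
In $\Delta_0$+Iteration, terms $f(\overline v)$ and $h(\overline v,y)$ and a \emph{counter} $i$, written in unary or in binary, give the \emph{iterative term} $\tuple{i}Iter[f,h]$. Its value is $g_i$, where $g_0=f(\overline v)$ and $g_j=h(\overline v,g_{j-1})$. Terms of both kinds are called \emph{loops}, and $h$ is the \emph{body}. The variables $y,z$ are bound in the body, and their names may be reused in inner loops. Loops may occur wherever terms may. In our constructions, $y$ always denotes the previous value $g_{j-1}$, and substitution avoids capture.

A term or formula is \emph{flat} if $f$ and $h$ are $\Delta_0$-terms in each of its loops. A $\Delta_0$+Rec term or formula is \emph{explicit} if each of its loops has a ground range. The \emph{rank} of a loop is one more than the largest rank of $f$, $h$, and $t$ (if present). These notions are from \cite{GOPS}. We also use the \emph{depth}, which counts only nesting in bodies:
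\[
\mathtt{depth}(Rec[f,h,t])=\max\{\mathtt{depth}(f),\ \mathtt{depth}(h)+1,\ \mathtt{depth}(t)\}.
\]
The rank (depth) of any other term or formula is the largest rank (depth) of a loop in it, or $0$ if there is none. Formulas of rank $1$ are flat, and flat formulas have depth at most $1$.

Terms are evaluated by following the definitions, arguments first. A \emph{step} is one evaluation of an occurrence of a subterm, or the extraction of one element $b_j$ from the range of a loop. Each step performs at most one \emph{elementary operation}: it produces a constant, applies a list function, or takes the element or the initial segment of a list at a given position. For a sentence $\varphi$, we let the quantified variables take all values in their ranges and define three parameters:
\begin{itemize}
\item $Q$ is the largest length of a quantifier range ($0$ if there is none);
\item $C$ is the largest number of steps in the evaluation of a quantifier range or of an argument of an atom;
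\item $V$ is the largest norm of a value arising in these evaluations.
\end{itemize}
They do not depend on the interpretation of the predicates.

\section{Complexity of Formulas with Looping Terms}

We start with two tools for the lower bounds. The terms $e_k$ in the first one are those of \cite[Lemma~1]{GOPS}.

\begin{lemma}[Succinctness of Nested Recursion]\label{Lem:Long}
\begin{enumerate}
\item For $k\geqslant 0$, there is a flat term $e_k(x)$ of rank $k$ such that $e_k(\num m)$ is explicit and equals the numeral of $\exp_k(m)$.
\item For $d,m\geqslant 1$, the numeral of $A_{d+2}(m)$ is the value of a ground term of depth $d$ and size $O(dm)$, which is explicit and flat if $d=1$.
\item For $m\geqslant 1$, the numeral of $A_\omega(m)$ is the value of a ground term of size $O(m)$.
\end{enumerate}
All these terms can be constructed in time polynomial in $k,d,m$.
\end{lemma}
\begin{proof}
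Put $a_1(x)=conc(x,x)$ and $a_{j+1}(x)=Rec[\num 1,a_j(y),x]$. By induction, $a_j$ computes $A_j$ on numerals, and it has depth $j-1$ and size $O(j)$. For $j\geqslant 2$, the variable $x$ occurs in $a_j(x)$ only once, as the outermost range. The required terms are the compositions $e_k(x)=a_2^k(x)$ and $a_{d+1}^m(\num 1)$, and the term $a_{m+1}(\num m)$. \qed
\end{proof}

The language has no conditional terms, but the list functions suffice for branching. Put
\[
case(b;s_0,\ldots,s_k)=head(tail^k(conc(\tuple{s_0,\ldots,s_k},b))).
\]
If $b=\num j$ with $j\leqslant k$, then removing the last $k$ elements leaves $\tuple{s_0,\ldots,s_j}$, so the value is $s_j$.

\begin{lemma}[Simulation Lemma]\label{Lem:Sim}
For every deterministic TM $D$, there are $\Delta_0$-terms $step(y)$ and $state(y)$, and ground $\Delta_0$-terms $init_w$ computable from $w$ in polynomial time, such that $state(step^N(init_w))=nil$ iff $D$ accepts $w$ within $N$ steps. Hence the equation
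\[
Acc_w(t):\qquad state(Rec[init_w,step(y),t])=nil
\]
holds iff $D$ accepts $w$ within $\len(t)$ steps.
\end{lemma}
\begin{proof}
Code states and tape symbols by numerals, using $\num 0=nil$ for the unique accepting state and for the blank. Code a tape by two lists $\lambda,\rho$. The list $\lambda$ holds the cells to the left of the head. The list $\rho$ holds the other cells in reverse order, so the scanned symbol is $head(\rho)$. All cells outside these lists are blank, which agrees with $head(nil)=tail(nil)=nil$. Put $\rho'=cons(tail(\rho),b)$. Writing $b$ and then moving right, moving left, or staying turns $(\lambda,\rho)$ into
\[
(cons(\lambda,b),tail(\rho)),\qquad (tail(\lambda),cons(\rho',head(\lambda))),\qquad (\lambda,\rho'),
\]
respectively. A configuration is the tuple of the state and the lists of all tapes. Let $init_w$ be the initial configuration and $state(y)$ the first component. Each transition is given by a $\Delta_0$-term in $y$. The term $step(y)$ selects the right one by nested $case$ terms on the state and the scanned symbols, and returns $y$ in a halting state. \qed
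\end{proof}

We now turn to the tools for the upper bounds. A \emph{straight-line program} is an acyclic context-free grammar with one rule per nonterminal, so it generates a single word. Plandowski \cite{Plandowski} proved that one can decide in polynomial time whether two straight-line programs generate the same word.

\begin{lemma}[Compression Lemma]\label{Lem:Store}
A sequence of $m$ elementary operations, each applied to earlier results and with positions given in binary, can be carried out on a compressed representation in time polynomial in $m$ and the size of the constants. Within this time one can also compute the lengths of the results, identify those that are urelements, and decide $=$, $\in$, and $\sqsubseteq$ between them. All results have norm at most $2^m$.
\end{lemma}
\begin{proof}
An operation at most doubles the largest norm, which gives the last claim.

We keep a \emph{store}, which is a sequence of nodes beginning with $nil$. Every other node is a urelement constant, a singleton $[u]$ of an earlier node, or a concatenation $u\cdot v$ of earlier list nodes. Each node denotes a value in the obvious way. The \emph{height} of $u\cdot v$ is one more than the larger of the heights of $u$ and $v$. All other nodes, including singletons, have height $0$. A list node of height $k$ has length at most $2^k$, and we record this length in binary.

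Producing a constant or applying $cons$ or $conc$ adds at most two nodes and raises the largest height by at most $1$. To find the element at a given position, we descend through concatenations, guided by the lengths, to a singleton $[u]$ and return $u$. The initial segment $pre(w,i)$ of length $i$ is $nil$ if $i=0$ and is $w$ if $i=\len(w)$. Otherwise $w=u\cdot v$, and we put
\[
pre(w,i)=\begin{cases}pre(u,i)&\text{if }i\leqslant\len(u),\\ u\cdot pre(v,i-\len(u))&\text{if }i>\len(u).\end{cases}
\]
By induction, if $w$ has height $k$, this adds at most $k$ nodes, and the new nodes and the result have height at most $k$. The functions $head$ and $tail$ are special cases of these two procedures. So after $m$ operations all heights are at most $m$, and there are $O(m^2)$ nodes.

Write a urelement as a letter, and write a list as the concatenation of the words of its elements, enclosed in brackets. Distinct values get distinct words. For each list node $w$, take a nonterminal $I_w$ for its word without the outer brackets. The rule for $I_{nil}$ gives the empty word, and $I_{u\cdot v}\to I_uI_v$. The rule for $I_{[u]}$ gives the letter $u$ if $u$ is a urelement, and $I_u$ in brackets otherwise. These rules form a straight-line program, so Plandowski's theorem decides equality.

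Finally, $u\sqsubseteq w$ iff $\len(u)\leqslant\len(w)$ and $u$ equals $pre(w,\len(u))$. Also, $u\in w$ iff $u$ equals some node $v$ such that $[v]$ is reachable from $w$ through concatenations only. There are polynomially many such nodes. \qed
\end{proof}

\begin{lemma}[Evaluation Lemma]\label{Lem:Eval}
Let $\varphi$ be a $\Delta_0$+Rec or $\Delta_0$+Iteration sentence of size $n$. Then $Q<V\leqslant 2^{n(C+1)}$, and the truth of $\varphi$ can be decided
\begin{enumerate}
\item in a plain superstructure, in alternating time $\poly(n+C)$ with at most $n$ alternations;
\item in a plain superstructure, in deterministic time $(Q+1)^n\poly(n+C)$;
\item in an expanded superstructure, in deterministic time $(Q+1)^n\poly(n+C+V)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Push negations to the atoms and descend through the formula, keeping the values in a store. Branch existentially at $\vee,\exists$ and universally at $\wedge,\forall$. At a quantifier, evaluate its range, choose a position, and take the corresponding element or initial segment. At an atom, evaluate the arguments and test the atom. A branch performs $m\leqslant n(C+1)$ elementary operations, and positions have at most $m+1$ bits. Lemma~\ref{Lem:Store} gives the bound on $V$ and item~1. There are at most $n(Q+1)^n$ branches, which gives item~2. For item~3, we also write out the arguments of each predicate, in time $\poly(n+C+V)$. \qed
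\end{proof}

\begin{lemma}[Growth Lemma]\label{Lem:Growth}
Let $\varphi$ be a $\Delta_0$+Rec sentence of size $n\geqslant 2$, depth at most $d$, and rank at most $r$, where $d,r\geqslant 1$. Then
\begin{enumerate}
\item $C\leqslant 2nV^n$ and $V\leqslant F_{d+1}^{4n}(n)$;
\item $V\leqslant E_r(E_r(n^2))$;
\item if $\varphi$ is flat, then $Q\leqslant\exp_r(3n^2)$, $C\leqslant\exp_{2r-1}(6n^4)$, and $V\leqslant\exp_{2r}(3n^3)$;
\item if $\varphi$ is explicit, then $C\leqslant\exp_{r-1}(12n^3)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $u\geqslant x\geqslant 1$, say that a term is \emph{bounded by $u$ at $x$} if all values arising in its evaluation have norm at most $u$ whenever its free variables have norm at most $x$. We use three observations, in which $H$ is an increasing function with $H(z)\geqslant z$.
\begin{itemize}
\item[(a)] A $\Delta_0$-term of size at most $n$ is bounded by $nx$ at $x$. A term of size at most $n$ whose outermost loops are bounded by $u$ at $x$ is bounded by $nu$ at $x$. Indeed, the norm of the result of a list function is at most the sum of the norms of its arguments.
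\item[(b)] If $f$ and $t$ are bounded by $u$ at $x$, and $h$ is bounded by $H(z)$ at every $z\geqslant u$, then $Rec[f,h,t]$ is bounded by $H^u(u)$ at $x$. Indeed, the range has fewer than $u$ elements, each of norm less than $u$.
\item[(c)] If every term of $\varphi$ is bounded by $H(x)$ at every $x\geqslant x_0$, then $Q\leqslant H(x_0)$ and $V\leqslant H(H(x_0))$. Indeed, quantifier ranges are ground, so quantified variables have norm at most $H(x_0)$.
\end{itemize}

1. An occurrence of a subterm lies in at most $n$ bodies, so it is evaluated at most $V^n$ times. Each extraction of an element is followed by an evaluation of a body. Hence $C\leqslant 2nV^n$.

We show by induction on a term $s$, for all $j\geqslant 0$ at once, that if $s$ has depth at most $j$, then it is bounded by $F_{j+1}^{2|s|}(x)$ at every $x\geqslant|s|$. This is clear for variables and constants. Otherwise, put $u=F_{j+1}^{2|s|-2}(x)$. If $s$ begins with a list function, its arguments are bounded by $u$, and $2u\leqslant F_{j+1}(u)$. Let $s=Rec[f,h,t]$, so that $j\geqslant 1$. Then $f$ and $t$ are bounded by $u$. The body has depth at most $j-1$ and size at most $u$, so it is bounded by $F_j^{2u}(z)$ at every $z\geqslant u$. By (b), $s$ is bounded by
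\[
F_j^{2u^2}(u)\leqslant F_{j+1}(2u^2)\leqslant F_{j+1}^2(u),
\]
where we used $F_2(u)=2^{u+1}(u+1)-1\geqslant 2u^2$. This completes the induction, and (c) applies with $x_0=n$.

\smallskip
2. Put $G_0(x)=nx$ and $G_{j+1}(x)=G_j^{G_j(x)+2}(x)$. By (a) and (b), terms of size at most $n$ and rank at most $j$ are bounded by $G_j(x)$ at $x$. We claim that $n^2G_j(x)\leqslant E_j(n^2x)$ for $j\geqslant 1$. For $j=1$, this says that $n^{nx+2}\leqslant 4^{n^2x}$, which is true. If the claim holds for $j$, then $n^2G_j^k(x)\leqslant E_j^k(n^2x)$ for all $k$, and also $G_j(x)+2\leqslant E_j(n^2x)$. Together these give the claim for $j+1$. By (c),
\[
V\leqslant G_r(G_r(1))\leqslant E_r(n^2G_r(1))\leqslant E_r(E_r(n^2)).
\]

3. Put $K_0(x)=nx$ and $K_{j+1}(x)=2^{2nK_j(x)}$. Flat terms of size at most $n$ and rank at most $j$ are bounded by $K_j(x)$ at $x$. For the induction step, apply (b) with $u=K_j(x)$ and $H(z)=nz$, and then (a), to get the bound $n^{u+1}u\leqslant 2^{2nu}$. Since $3nK_{j+1}(x)\leqslant 2^{3nK_j(x)}$, we have $3nK_j(x)\leqslant\exp_j(3n^2x)$. It follows that
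\[
K_j(K_r(1))\leqslant\exp_j(n\exp_r(3n^2))\leqslant\exp_{j+r}(3n^3).
\]
Now (c) gives the bounds on $Q$ and $V$. No loop lies in the body of another, and loop ranges have rank at most $r-1$. Hence $C\leqslant 2nK_{r-1}(K_r(1))\leqslant\exp_{2r-1}(6n^4)$.

\smallskip
4. We find numbers $c_j$ such that an explicit term of size at most $n$ and rank at most $j$ takes at most $c_j$ steps, whatever the values of its variables. Take $c_0=n$. A term of rank $j+1$ takes at most $n(1+2c_j+\ell(c_j+1))$ steps, where $\ell$ bounds the lengths of the ranges of its outermost loops. These ranges are ground. For $j=0$, (a) gives $\ell\leqslant n$, so we can take $c_1=3n^3$. For $j\geqslant 1$, Lemma~\ref{Lem:Store} gives $\ell\leqslant 2^{c_j}$, so we can take $c_{j+1}=2^{3c_j}$. Then $4c_{j+1}\leqslant 2^{4c_j}$, and hence $4c_r\leqslant\exp_{r-1}(12n^3)$. \qed
\end{proof}

We can now strengthen both assertions of \cite[Theorem~2]{GOPS}: the non-elementary lower bound, and the superpolynomial gap in size between $\Delta_0$+Rec and $\Delta_0$-formulas.

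\begin{theorem}[Model Checking for $\Delta_0$+Rec]\label{Thm:Rec}
In every plain or expanded superstructure, model checking is
\begin{enumerate}
\item $\ACK$-complete for $\Delta_0$+Rec sentences;
\item $\mathbf{F}_{d+2}$-complete for sentences of depth at most $d$, for each $d\geqslant 1$;
\item $\TOWER$-complete for flat sentences, for explicit sentences, and for explicit flat sentences.
\end{enumerate}
The lower bounds hold already for ground equations $s=nil$. Moreover, there are $\Delta_0$+Rec sentences $\varphi_m$ of size $O(m)$, with one predicate $P$ on lists, such that every $\Delta_0$-sentence equivalent to $\varphi_m$ under all interpretations of $P$ has size at least $\sqrt{A_\omega(m)}$.
\end{theorem}
\begin{proof}
Let $3\leqslant\alpha\leqslant\omega$. By (\ref{Eq:F}), a language in $\mathbf{F}_\alpha$ is decided by a deterministic TM in $A_\alpha(p(|w|))$ steps, for some $p\in\mathcal{F}_{<\alpha}$. Map $w$ to $Acc_w(t)$, where $t$ is the term for $A_\alpha(p(|w|))$ from Lemma~\ref{Lem:Long}. This map lies in $\mathcal{F}_{<\alpha}$, and it is a reduction by Lemma~\ref{Lem:Sim}. For $\alpha=d+2$ the equation has depth $d$, and for $\alpha=3$ it is explicit and flat. This proves all three lower bounds.

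Consider a sentence of size $n$ and depth at most $d$, and put $u=F_{d+1}^{4n}(n)$. By Lemmas~\ref{Lem:Eval}(3) and~\ref{Lem:Growth}(1), its truth can be decided in time $u^{O(n)}$. This is $O(F_2^2(u))$, with a constant independent of $d$, and
\[
F_2^2(u)\leqslant F_{d+1}^{4n+2}(n)\leqslant F_{d+2}(4n+1).
\]
This gives the upper bound in item~2 and, with $d=1$, the one for flat sentences. Taking $d=n$ gives time $O(F_\omega(4n+1))$ for arbitrary sentences. An explicit sentence has rank at most $n$, so $C\leqslant\exp_n(12n^3)$ by Lemma~\ref{Lem:Growth}(4). Lemma~\ref{Lem:Eval} then gives time $2^{O(n^2C)}\leqslant A_3(\poly(n))$.

Finally, let $\varphi_m=P(t)$, where $t$ is the term for $A_\omega(m)$. By observations (a) and (c) above, a $\Delta_0$-sentence of size $n$ applies $P$ only to values of norm at most $n^2$. If $n^2<A_\omega(m)$, it cannot distinguish the empty predicate from the one that holds only of the value of $t$, whereas $\varphi_m$ does. \qed
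\end{proof}

For explicit formulas of a fixed rank we need one more reduction. Its idea is that a loop of $N$ rounds gives access to $N$ binary digits of the length of a quantified list.

\begin{lemma}[Hardness for Alternating Time]\label{Lem:Alt}
Let $k\geqslant 1$. Suppose that from a number $p\geqslant 1$ in unary and $\Delta_0$-terms $f(\overline v)$, $h(y)$ one can construct in polynomial time a term $Loop_p[f,h]$ with the same free variables as $f$ and with the value $h^{\exp_k(p)}(f)$. Then model checking is $k\AEXP$-hard for sentences whose terms are built by list functions from variables, $nil$, and terms $Loop_p[f,h]$, and whose only predicates are $=$ and $\sqsubseteq$.
\end{lemma}
\begin{proof}
Let $\mathcal{L}\in k\AEXP$, and let $w$ be an input of length $n$. We use the standard prenex form of alternating computations (cf.\ \cite{Mansutti}). Take an alternating TM for $\mathcal{L}$ with binary branching that runs for at most $m=\exp_k(p_0(n))$ steps. We may assume that it has at most $q=\poly(n)$ alternating phases, where $q$ is even and the first phase is existential. Let a deterministic TM $D$ with a single one-way infinite tape simulate it, reading the choices of the $j$-th phase from a word $X_j\in\{0,1\}^m$. Then
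\begin{equation}\label{Eq:Prenex}
w\in\mathcal{L}\iff\exists X_1\forall X_2\ldots\forall X_q\ \ (D\text{ accepts }{\triangleright}\,w\,\$\,X_1\ldots X_q).
\end{equation}
Here $\triangleright$ marks the left end of the tape. Choose a polynomial $p\geqslant\max(p_0,1)$ such that $W=\exp_k(p(n))$ exceeds by at least $2$ both the length of this input and the running time of $D$ on it. Put $N=\exp_k(2p(n))$, so that $N\geqslant W^2$.

Write a configuration of $D$ as a separator $\#$ followed by $W-1$ cells, with the state attached to the scanned cell. This uses a fixed alphabet $\Gamma$. Let $Z_0\ldots Z_{N-1}$ be the first $N$ letters of the sequence of configurations, where a halting configuration is repeated. There is a fixed map $\delta:\Gamma^3\to\Gamma$, with $\delta(\alpha,\#,\gamma)=\#$, such that
\begin{equation}\label{Eq:Local}
Z_{i+W+1}=\delta(Z_i,Z_{i+1},Z_{i+2})\qquad\text{whenever }i+W+1<N.
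\end{equation}
So $Z$ is determined by $Z_0,\ldots,Z_W$ and (\ref{Eq:Local}). The machine accepts iff some letter of $Z$ carries the accepting state.

\smallskip
Next we define the arithmetic. The numerals of $m$, $W$, and $N$ are values of ground terms of the form $Loop_{p'}[nil,cons(y,nil)]$. The ground term $B=Loop_{2p(n)}[\num 1,conc(y,y)]$ denotes the numeral of $2^N$. All quantifiers below range over the initial segments of $B$, which we identify with the numbers $0,\ldots,2^N$. On numerals, $conc$ is addition, $\sqsubseteq$ is $\leqslant$, and $a<b$ is expressed by $cons(a,nil)\sqsubseteq b$.

The term $zero(i)=head(conc(\tuple{\num 1},i))$ has the value $\num 1$ for $i=0$ and the value $\num 0$ for every other numeral. Hence the $\Delta_0$-term
\[
h(y)=case\bigl(zero(\snd(y));\ \tuple{conc(\fst(y),\fst(y)),\,tail(\snd(y))},\ y\bigr)
\]
maps $\tuple{u,i}$ to $\tuple{2u,i-1}$ if $i>0$, and it fixes $\tuple{u,0}$. Therefore
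\[
\shift(u,i)=\fst(Loop_{2p(n)}[\tuple{u,i},h])
\]
has the value $2^iu$ for all $i\leqslant N$. For $X\leqslant 2^N$ and $i<N$, the formula
\[
Bit(X,i):\qquad\exists a\,\exists b\ \bigl(X=\shift(a+a+1,i)+b\ \wedge\ b<\shift(1,i)\bigr)
\]
holds iff the binary digit of $X$ at position $i$ is $1$. We substitute only $\Delta_0$-terms for $i$, so all loops keep the required form.

\smallskip
We represent each word $X_j$ by the lowest $m$ digits of a number, and $Z$ by numbers $Y_\gamma$, $\gamma\in\Gamma$. Write $Z(i)=\gamma$ for $Bit(Y_\gamma,i)$. Let $\psi$ be the conjunction of the following conditions.
\begin{enumerate}
\item For every $i<N$, exactly one $\gamma\in\Gamma$ satisfies $Z(i)=\gamma$.
\item The letters $Z(0),\ldots,Z(n+2)$ spell $\#\,{\triangleright}\,w\,\$$, with the initial state attached to $\triangleright$.
\item For $j=1,\ldots,q$, and for all $i<m$ and $i'$ with $i'=n+3+(j-1)m+i$, the letter $Z(i')$ is $1$ if $Bit(X_j,i)$ holds, and $0$ otherwise.
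\item For all $i$, the letter $Z(i)$ is the blank if $n+3+qm\leqslant i<W$, and it is $\#$ if $i=W$.
\item For all $\alpha,\beta,\gamma\in\Gamma$ and all $i,i'$ with $i'=i+W+1<N$: if $Z(i)=\alpha$, $Z(i+1)=\beta$, and $Z(i+2)=\gamma$, then $Z(i')=\delta(\alpha,\beta,\gamma)$.
\item For some $i<N$, the letter $Z(i)$ carries the accepting state.
\end{enumerate}
Multiples of $m$ are written as sums of at most $q$ terms, so $\psi$ can be constructed in polynomial time. For any $X_1,\ldots,X_q$, conditions 1--5 hold exactly when the lowest $N$ digits of the numbers $Y_\gamma$ describe the computation of $D$, and such numbers exist below $2^N$. By (\ref{Eq:Prenex}), the sentence $\exists X_1\forall X_2\ldots\forall X_q\,\exists(Y_\gamma)_{\gamma\in\Gamma}\,\psi$ is true iff $w\in\mathcal{L}$. \qed
\end{proof}

\begin{theorem}[Model Checking for $\Delta_0$+Rec of a Fixed Rank]\label{Thm:Rank}
Let $r\geqslant 1$. In every plain superstructure, model checking for $\Delta_0$+Rec sentences of rank at most $r$ is
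\begin{enumerate}
\item $(r-1)\AEXP$-complete for explicit sentences and for explicit flat sentences (so it is $\PSPACE$-complete if $r=1$);
\item $(2r-1)\EXPTIME$-complete for flat sentences;
\item for arbitrary sentences, $\EXPTIME$-complete if $r=1$ and $\mathbf{R}_r$-complete if $r\geqslant 2$.
\end{enumerate}
The lower bounds in items 2 and 3 hold for sentences of the form $\exists x\sqsubseteq t\ (s=nil)$.
\end{theorem}
\begin{proof}
1. The upper bound follows from Lemmas~\ref{Lem:Eval}(1) and~\ref{Lem:Growth}(4). For $r=1$, hardness holds without loops \cite{OP}, since quantifiers over the elements of $\tuple{\num 0,\num 1}$ express quantified Boolean formulas. For $r\geqslant 2$, apply Lemma~\ref{Lem:Alt} with $k=r-1$ and $Loop_p[f,h]=Rec[f,h,e_{r-1}(\num p)]$. These terms are explicit and flat, and they have rank $r$.

\smallskip
2. By Lemmas~\ref{Lem:Eval}(2) and~\ref{Lem:Growth}(3), time $\exp_r(\poly(n))\cdot\exp_{2r-1}(\poly(n))$ suffices, and $r\leqslant 2r-1$. Conversely, let a deterministic TM run in time $\exp_{2r-1}(p)$, where $p=\poly(|w|)$. The sentence
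\[
\exists x\sqsubseteq e_r(\num p)\ \ Acc_w(e_{r-1}(x))
\]
is flat and has rank $r$. The largest length of $e_{r-1}(x)$ is $\exp_{2r-1}(p)$, so the sentence is true iff the TM accepts $w$.

\smallskip
3. Sentences of rank $1$ are flat, so let $r\geqslant 2$. By Lemmas~\ref{Lem:Eval}(3) and~\ref{Lem:Growth}(1,2), there is a constant $c$ such that model checking takes time at most
\[
\bigl(E_r(E_r(n^2))\bigr)^{cn}\leqslant E_r(2cnE_r(n^2))\leqslant E_r(E_r(2cn^3)),
\]
where we used (\ref{Eq:E2}) and (\ref{Eq:E1}).

Conversely, let a deterministic TM $D$ run in time $E_r(E_r(p))$, where $p=\poly(|w|)\geqslant 1$. Using $Acc_w$ would cost one unit of rank, so we run $D$ inside the loops that build the long list. With $step$ from Lemma~\ref{Lem:Sim}, put
\begin{align*}
S_0(x)&=\tuple{step(\fst(x)),\ conc(\snd(x),\snd(x))},\\
S_{j+1}(x)&=Rec[x,\ S_j(y),\ \snd(S_j(x))].
\end{align*}
The term $S_j$ has rank $j$ and does not depend on $w$. For every configuration $\kappa$ and every number $u$, there is $N$ such that
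\[
S_j(\tuple{\kappa,\num u})=\tuple{step^N(\kappa),\num{2^Nu}}\qquad\text{and}\qquad 2^Nu=E_j(u).
\]
This is clear for $j=0$. It passes from $j$ to $j+1$ because $S_{j+1}$ applies $S_j$ exactly $E_j(u)$ times. Now consider the sentence
\[
\exists x\sqsubseteq\snd(S_r(\tuple{nil,\num{p+1}}))\quad state(\fst(S_r(\tuple{init_w,x})))=nil,
\]
which has rank $r$. If it is true, then $D$ accepts $w$. For the converse, put $v=E_r(p)$. Since $v+1\leqslant E_r(p+1)$, we may take $x=\num{v+1}$. The corresponding $N$ satisfies $2^N(v+1)=E_r(v+1)$, so $N\geqslant E_r(v)=E_r(E_r(p))$ by (\ref{Eq:E3}). Hence this $x$ is a witness if $D$ accepts $w$. \qed
\end{proof}

The next two theorems answer the question on flat iterative terms from \cite{GOPS}. The answer depends on whether predicates on lists are present.

\begin{theorem}[Model Checking for $\Delta_0$+Iteration]\label{Thm:Iter}
In every plain superstructure, model checking for $\Delta_0$+Iteration is
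\begin{enumerate}
\item $\PSPACE$-complete for sentences with unary counters that are flat or, more generally, of rank at most a fixed $r$;
\item $1\AEXP$-complete for flat sentences with binary counters, for all sentences with unary counters, and for all sentences with binary counters.
\end{enumerate}
\end{theorem}
\begin{proof}
An occurrence of a subterm is evaluated as many times as the product of the counters of the loops in whose bodies it lies. In a sentence of size $n$, these counters occupy disjoint parts of the string, so the product is at most $2^n$. For unary counters and rank at most $r$, it is at most $n^r$. Thus $C\leqslant n2^n$ and $C\leqslant n^{r+1}$, respectively. Flat sentences have rank at most $1$. Lemma~\ref{Lem:Eval}(1) now gives the upper bounds.

Hardness in item~1 holds without loops. For item~2, we apply Lemma~\ref{Lem:Alt} with $k=1$. With binary counters, take the flat term $Loop_p[f,h]=\tuple{2^p}Iter[f,h]$. With unary counters, put $J_0(x)=h(x)$ and $J_{j+1}(x)=\tuple{2}Iter[x,J_j(y)]$. Then $J_j$ computes $h^{2^j}$, and $Loop_p[f,h]=J_p(f)$ has size $O(p+|f|+|h|)$. \qed
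\end{proof}

\begin{theorem}[Model Checking with Predicates on Lists]\label{Thm:Expanded}
Let $r\geqslant 1$. In every expanded superstructure, model checking is
\begin{enumerate}
\item in $r\EXPTIME$ for explicit $\Delta_0$+Rec sentences of rank at most $r$;
\item in $(2r)\EXPTIME$ for flat $\Delta_0$+Rec sentences of rank at most $r$;
\item in $\EXPTIME$ for $\Delta_0$+Iteration sentences of rank at most $r$ with unary counters;
\item in $2\EXPTIME$ for $\Delta_0$+Iteration sentences with binary counters.
\end{enumerate}
There is one expanded superstructure in which all these problems are complete for the respective classes, even for flat sentences.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{Lem:Eval}(3). For item~2, use Lemma~\ref{Lem:Growth}(3). For the other items, use $Q<V\leqslant 2^{n(C+1)}$ with the bounds on $C$ from Lemma~\ref{Lem:Growth}(4) and from the proof of Theorem~\ref{Thm:Iter}. For flat sentences, the upper bounds in items~3 and~4 are those of \cite[Theorem~3]{GOPS}.

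Let $U(a,b)$ hold iff $a$ is a list of numerals $\num 0,\num 1$ coding a deterministic TM and an input, and the TM accepts this input within $\len(b)$ steps. This predicate is decidable in polynomial time. Let $a_w$ code a fixed TM with the input $w$, and let $p=\poly(|w|)$. The flat sentences
\[
U(a_w,e_r(\num p)),\qquad \exists x\sqsubseteq e_r(\num p)\ U(a_w,e_r(x))
\]
have rank $r$, and the first is explicit. They express acceptance within $\exp_r(p)$ and $\exp_{2r}(p)$ steps. The flat sentence $U(a_w,\tuple{i}Iter[\num 1,conc(y,y)])$ expresses acceptance within $2^i$ steps. It remains to take $i=p$ in unary or $i=2^p$ in binary. \qed
\end{proof}

We finish with satisfiability. As in \cite{GOPS}, a sentence is \emph{satisfiable} if it is true under some interpretation of its predicates other than $=,\in,\sqsubseteq$. These predicates may apply to lists, and distinct constants denote distinct urelements.

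\begin{theorem}[Satisfiability for $\Delta_0$+Rec]\label{Thm:Sat}
Items 1--3 of Theorem~\ref{Thm:Rec} also hold for satisfiability. For $r\geqslant 2$, satisfiability of $\Delta_0$+Rec sentences of rank at most $r$ is $\mathbf{R}_r$-complete, and it is $(2r-1)\EXPTIME$-complete for flat sentences of rank at most $r$.
\end{theorem}
\begin{proof}
The sentences in the corresponding hardness proofs use only $=$ and $\sqsubseteq$, so they are satisfiable iff they are true.

For the upper bounds, expand the quantifiers as in Lemma~\ref{Lem:Eval}. This gives a Boolean combination of at most $m=n(Q+1)^n$ ground atoms, whose arguments we keep in one store. Evaluate the atoms with $=,\in,\sqsubseteq$. Replace the other atoms by propositional variables, giving two atoms the same variable iff they have the same predicate and equal arguments. By Lemma~\ref{Lem:Store}, this takes time $\poly(m+C)$. The resulting formula is satisfiable iff the sentence is, so trying all assignments decides the problem in time $2^m\poly(m+C)$.

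For flat sentences of rank at most $r$, this time is $\exp_{r+1}(\poly(n))\cdot\exp_{2r-1}(\poly(n))$, and $r+1\leqslant 2r-1$. In the other cases, it is at most exponential in the bound used for model checking. The extra exponential is absorbed by one more application of $F_2$, or one more level of the tower $A_3$, in the proof of Theorem~\ref{Thm:Rec}. For $\mathbf{R}_r$, it is absorbed by (\ref{Eq:E3}). \qed
\end{proof}

\section{Conclusions}

Model checking with recursive terms is $\ACK$-complete, and each level of nesting in loop bodies adds one level of the fast-growing hierarchy. At a fixed rank, the complexity in plain superstructures is governed by the number of evaluation steps and by the choices made at quantifiers, because long lists can be kept compressed. A predicate on lists can force them to be written out. In particular, the upper bounds of \cite{GOPS} for flat iterative terms are tight for a suitable predicate on lists. In plain superstructures they are not tight unless $\PSPACE=\EXPTIME$ or $1\AEXP=2\EXPTIME$, respectively. We have not treated formulas that combine these loops with the bounded search terms of \cite{GOPS}, nor quantifiers with non-ground ranges. Their exact complexity at a fixed rank is a natural next question.

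\end{document}
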